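# Interior penalty solutions of linear-quadratic problems without strict complementarity: two-sided estimates, and complete log-barrier expansions for analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study interior penalty approximations of a strongly convex linear-quadratic control problem with nonnegative controls. Under a strict complementarity assumption, Álvarez, Bolte, Bonnans and Silva bounded the penalization error by the error of a stationary problem, and found the first term of its expansion. We work without that assumption.

For bounded measurable coefficients and every convex interior penalty, the two errors are equivalent in each $L^s$ norm, $1\le s\le\infty$. For regularly varying penalties we find the principal term when strict complementarity fails on a set of positive measure.

Our main result concerns piecewise analytic data and the logarithmic penalty, or a power penalty with rational exponent. With no further hypothesis on the solution, the control, state, adjoint state and cost have expansions to every order in rational powers of the penalty parameter $\varepsilon$ and integer powers of $\log\varepsilon$. For such data and the logarithmic penalty, the $L^1$ error of the control has exact order $\varepsilon$, $\varepsilon|\log\varepsilon|$, $\varepsilon^{(k+1)/(2k)}$ with $k\ge2$ an integer, or $\sqrt\varepsilon$.

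**Key-words:** Optimal control, central path, degenerate junctions, power-logarithmic expansions.

## 1 Introduction

The end of the central path is well understood for monotone linear complementarity problems in finite dimension. The path is analytic in the penalty parameter $\varepsilon$ if a strictly complementary solution exists, and analytic in $\sqrt\varepsilon$ otherwise [16]. In optimal control, strict complementarity fails whenever a continuous control reaches its bound. The worked example of [2] shows that this creates terms of order $\varepsilon\log\varepsilon$.

For ordinary differential equations, convergence of the central path is proved in [4, 19], and for state and mixed constraints in [10]. Weiser [19] obtains a uniform error bound $O(\sqrt\varepsilon)$. For partial differential equations, error bounds and path-following algorithms are studied in [15, 18, 20]; see [3] for recent work on nonsmooth objectives.

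The closest work is that of Álvarez, Bolte, Bonnans and Silva [1], on linear-quadratic problems with nonnegative controls. Their main theorem [1, Theorem 13] bounds the error by that of a stationary problem in which the adjoint state is frozen. They also obtain a first-order expansion. Both results require strict complementarity outside a finite set of times (a null set in the journal version). For the logarithmic penalty they deduce an $L^1$ error $O(\varepsilon|\log\varepsilon|)$ when the junctions are transversal and, in the coupled case, involve one constraint at a time. Bonnans and Silva [5] extended the first-order analysis to semilinear elliptic equations. We know of no expansion to arbitrary order for the general problem of [1], even with transversal junctions.

We improve these results in three ways, none of which requires strict complementarity.

- The estimate of [1] becomes an equivalence, valid for every $\varepsilon>0$, with constants independent of the penalty (Theorem 7).
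- For regularly varying penalties, we compute the principal term when strict complementarity fails on a set of positive measure (Theorem 8).
- For piecewise analytic data, and logarithmic or rational power penalties, we obtain expansions to every order (Theorem 11).

For the logarithmic penalty the last result reads
$$
(u_\varepsilon,y_\varepsilon,p_\varepsilon)(t)\sim (u_0,y_0,p_0)(t)+\sqrt\varepsilon\sum_{0\le l\le j}c_{jl}(t)\,h^j(\log h)^l,\qquad h=\varepsilon^{1/(2\kappa)},
$$
where $\kappa$ is the least common multiple of the finite positive orders of contact. A version with layer variables holds uniformly in time. Tangential junctions, simultaneous junctions of different orders, and arcs on which a control and its multiplier both vanish are all allowed. We also determine the exact convergence rates (Theorem 12).

The proof uses a rescaling in which the penalized optimality system depends smoothly on a function $\theta_\varepsilon(t)\in[0,1]^m$, including at the junctions. It is a uniform version of the square-root scaling used for degenerate problems in [16]. We combine it with a calculus modelled on matched expansions [9] and on Dulac series near a saddle [14]. Complete expansions for a different class, singularly perturbed control problems, appear in [7].

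Section 2 states the problem and gives preliminary results. Section 3 treats the stationary problems, and Section 4 proves the main theorems. Section 5 contains examples and the rates for the logarithmic penalty. The Appendix proves the rules of the calculus.

## 2 Problem statement and preliminary results

The norms of $L^s$ and $W^{1,s}$ on $[0,T]$ are written $\|\cdot\|_s$ and $\|\cdot\|_{1,s}$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ product. Coordinates are superscripts. The letter $c$ denotes positive constants independent of $\varepsilon$, and $a\asymp b$ means $c^{-1}b\le a\le cb$. Smooth means $C^\infty$. On a closed box, it means the restriction of a $C^\infty$ function.

For $u\in L^2([0,T];\mathbb R^m)$, the state $y$, the adjoint state $p$ and the cost are given by
$$
\dot y=A_ty+B_tu+\psi_t,\quad y(0)=x_0\in\mathbb R^n;\qquad -\dot p=A_t^\top p+C_ty+\varphi_t,\quad p(T)=My(T), \tag{1}
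$$
$$
J_0(u)=\int_0^T\Big(\tfrac12u^\top R_tu+\tfrac12y^\top C_ty+\varphi_t^\top y\Big)dt+\tfrac12y(T)^\top My(T).
$$
Throughout, $A,B,C,R$ are bounded and measurable, and $\varphi,\psi\in L^1$. The matrices $C_t,M,R_t$ are symmetric, with $C_t\succeq0$, $M\succeq0$ and $R_t\succeq r\,\mathrm{Id}$ for some $r>0$. A reference trajectory, as in [1], can be absorbed in $\varphi$.

A *penalty* is a lower semicontinuous (l.s.c.) convex function $\ell$ on $\mathbb R$ that equals $+\infty$ on $(-\infty,0)$, is $C^1$ on $(0,\infty)$, and satisfies $\ell'(0+)=-\infty$. Put $L(x)=\sum_i\ell(x^i)$. The problems
$$
\min_{u\ge0}J_0(u)\quad(\mathcal{CP}_0),\qquad\qquad \min_u\ J_0(u)+\varepsilon\int_0^TL(u)\,dt\quad(\mathcal{CP}_\varepsilon)
$$
are strongly convex and l.s.c. They have unique solutions $u_\varepsilon$, $\varepsilon\ge0$, with states $y_\varepsilon$ and adjoint states $p_\varepsilon$. Set
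$$
\mu_\varepsilon=\nabla J_0(u_\varepsilon)=Ru_\varepsilon+B^\top p_\varepsilon,\qquad \bar b=B^\top p_0,\qquad \gamma=u_0+\mu_0 .
$$
We have $u_0,\mu_0\ge0$ and $u_0^i\mu_0^i=0$. Strict complementarity at time $t$ means that $\gamma^i(t)>0$ for every $i$.

Let $Sv=(z,\pi)$ be the solution of (1) for the control $v$ and $x_0=\psi=\varphi=0$. Put $Kv=B^\top\pi$. Gronwall's lemma and an integration by parts give
$$
\begin{gathered}
\|z\|_{1,s}\le c\|v\|_s,\qquad \|z\|_\infty+\|\pi\|_{1,\infty}+\|Kv\|_\infty\le c\|v\|_1,\\
\langle Kv,v\rangle=\langle Cz,z\rangle+z(T)^\top Mz(T)\ge0 .
\end{gathered}\tag{2}
$$

For a proper l.s.c. convex function $f$ on $\mathbb R^m$ and a symmetric $R\succeq r\,\mathrm{Id}$, let $P[f](R,b)$ be the minimizer of $\frac12x^\top Rx+b^\top x+f(x)$. It is characterized by $-(Rx+b)\in\partial f(x)$. By monotonicity of $\partial f$, the map $G=P[f](R,\cdot)$ satisfies
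$$
r|G(b)-G(b')|^2\le-(b-b')^\top\big(G(b)-G(b')\big)\qquad\text{for all }b,b'. \tag{3}
$$
If $x'=P[f](R',b')$, then also $x'=P[f](R,b'+(R'-R)x')$. Hence
$$
|P[f](R,b)-x'|\le r^{-1}\big(|b-b'|+|R-R'|\,|x'|\big). \tag{4}
$$
In particular $P[f]$ is bounded on bounded sets.

Write $P_\varepsilon=P[\varepsilon L]$, and let $P_0$ correspond to the indicator function of $\mathbb R^m_+$. We use the standard fact [13] that the subdifferential in $L^2$ of $u\mapsto\int f_t(u(t))\,dt$ consists of the $L^2$ selections of $\partial f_t(u(t))$. We only need it when $f_t$ ranges measurably over finitely many proper l.s.c. convex functions. It gives
$$
u_\varepsilon=P_\varepsilon(R,B^\top p_\varepsilon)=P_\varepsilon\big(R,\bar b+K(u_\varepsilon-u_0)\big)\quad\text{a.e.},\qquad\varepsilon\ge0, \tag{5}
$$
so that $u_\varepsilon\in L^\infty$. The *stationary error* is
$$
d_\varepsilon(t)=P_\varepsilon(R_t,\bar b(t))-P_0(R_t,\bar b(t)).
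$$
It is denoted by $\Phi_\varepsilon(q_0)-\Phi_0(q_0)$ in [1].

The next lemma replaces the restoration theorem used in [1]. Passing from a coercivity estimate to a uniform one is a classical device; see for instance [8].

**Lemma 1 (Stability).** *Let $G(t,b)$ be measurable in $t$ and satisfy (3) for a.e. $t$. For $v,v'\in L^\infty$ put*
$$
e=v-v',\qquad g=[v-G(\cdot,Kv)]-[v'-G(\cdot,Kv')].
$$
*Then*
$$
\|e-g\|_\infty\le c\min\{\|e\|_1,\|g\|_1\},\qquad c^{-1}\|g\|_s\le\|e\|_s\le c\|g\|_s\quad(1\le s\le\infty),
$$
*where $c$ depends only on $T$, $r$ and bounds for $A,B,C,M$.*

*Proof.* Let $w=e-g=G(\cdot,Kv)-G(\cdot,Kv')$. By (3) and (2), $\|w\|_\infty\le r^{-1}\|Ke\|_\infty\le c\|e\|_1$. Since $\langle Kw,w\rangle\ge0$, we also have
$$
\frac rT\|w\|_1^2\le r\|w\|_2^2\le-\langle Ke,w\rangle\le-\langle Kg,w\rangle\le c\|g\|_1\|w\|_1 .
$$
Thus $\|e\|_1\le\|g\|_1+\|w\|_1\le c\|g\|_1$, which proves the first estimate. Hölder's inequality then gives $\|w\|_s\le cT\min\{\|e\|_s,\|g\|_s\}$, and the second follows. □

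**Definition 2.** Problem $(\mathcal{CP}_0)$ has *finite type* if $[0,T]$ can be divided into finitely many closed intervals $I$, called *arcs*, each with a marked endpoint $t_I$, such that on each arc:

- $A,B,C,R,u_0,\mu_0$ agree a.e. with smooth functions;
- for each $i$, either $\gamma^i\equiv0$, and we put $k_i=\infty$, or $\gamma^i(t)=a_i(t)|t-t_I|^{k_i}$ with an integer $k_i\ge0$ and a smooth $a_i>0$.

The $k_i$ are the *orders of contact*. We write $k$ for the largest of them over all arcs. We write $\kappa$ for the least common multiple of those that are finite and positive, with $\kappa=1$ if there are none.

On an arc we always use these smooth representatives, including at the endpoints. By connectedness, one of $u_0^i,\mu_0^i$ vanishes identically on the arc. We put $\Sigma=\{i:u_0^i\equiv0\}$, so that $\mu_0^i\equiv0$ for $i\notin\Sigma$.

Finiteness results of the following kind are known [6, 12, 17]. We include a short proof of the form we need.

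**Proposition 3 (Analytic data).** *Suppose that the data are piecewise analytic: on each interval of a finite partition of $[0,T]$, the functions $A,B,C,R,\varphi,\psi$ agree with functions that are real analytic near the closure of that interval. Then $(\mathcal{CP}_0)$ has finite type.*

*Proof.* By (1) and (5), $(y_0,p_0)$ solves an equation $\dot Y=F(t,Y)$, where $F$ is uniformly Lipschitz in $Y=(y,p)$. Fix $t_0<T$ and use the analytic data valid just to the right of $t_0$.

For $\Sigma\subseteq\{1,\dots,m\}$, let $(u_\Sigma,\mu_\Sigma)(t,Y)$ be the unique solution of
$$
\mu=R_tu+B_t^\top p,\qquad u^i=0\ \ (i\in\Sigma),\qquad\mu^i=0\ \ (i\notin\Sigma).
$$
Let $F_\Sigma$ be the analytic field obtained by replacing $P_0$ by $u_\Sigma$ in $F$. At every point $(t,Y)$, some $\Sigma$ satisfies $u_\Sigma,\mu_\Sigma\ge0$, and then $P_0=u_\Sigma$. Along an analytic curve, the coordinates of all the $u_\Sigma,\mu_\Sigma$ have constant signs on some interval $(t_0,t_0+\delta)$. Hence a single index set can be used along the curve on that interval.

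Let $Y_\Sigma$ be the analytic solution of $\dot Y=F_\Sigma(t,Y)$ with $Y(t_0)=(y_0,p_0)(t_0)$. By the preceding observation, the defect $(F-F_\Sigma)(t,Y_\Sigma(t))$ agrees to the right of $t_0$ with an analytic function. Choose $\Sigma$ to maximize its order of vanishing $N\le\infty$ at $t_0$. Choose $\Sigma'$ such that $P_0=u_{\Sigma'}$ along $Y_\Sigma$.

Suppose that $N<\infty$. Then $\dot Y_\Sigma=F_{\Sigma'}(t,Y_\Sigma)+O((t-t_0)^N)$, and Gronwall's lemma gives $Y_{\Sigma'}-Y_\Sigma=O((t-t_0)^{N+1})$. The function $F-F_{\Sigma'}$ is Lipschitz in $Y$ and vanishes along $Y_\Sigma$. The defect of $\Sigma'$ is therefore $O((t-t_0)^{N+1})$, contradicting maximality.

So $N=\infty$, and $(y_0,p_0)=Y_\Sigma$ by uniqueness. Thus $u_0$ and $\mu_0$ agree with analytic functions to the right of $t_0$. The same argument applies to the left of any $t_0>0$. By compactness, $u_0$ and $\mu_0$ are piecewise analytic. It remains to subdivide at the finitely many isolated zeros of the $\gamma^i$ on each piece, and then to bisect each interval. □

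## 3 The penalized problem in the finite dimensional setting

### 3.1 General penalties

For $a\in\mathbb R$, let $\phi_\varepsilon(a)$ be the unique $w>0$ such that $w+\varepsilon\ell'(w)=a$. The function $\phi_\varepsilon$ is increasing and 1-Lipschitz. We apply it to vectors coordinatewise. The natural scale is
$$
\eta=\eta(\varepsilon):=\phi_\varepsilon(0).
$$
For each $\delta>0$ we have $\delta+\varepsilon\ell'(\delta)>0$ when $\varepsilon$ is small. Hence $\eta\to0$ and $\varepsilon/\eta=1/|\ell'(\eta)|\to0$ as $\varepsilon\downarrow0$.

Part (i) below is a natural residual bound, in the sense of [11].

**Lemma 4 (Residual bound).** *Let $R\succeq r\,\mathrm{Id}$.*

(i) *For $x,b\in\mathbb R^m$ and $\mu=Rx+b$,*
$$
|P_\varepsilon(R,b)-x|\le(1+r^{-1}|\mathrm{Id}-R|)\,|\phi_\varepsilon(x-\mu)-x|.
$$

(ii) *As $\varepsilon\downarrow0$, we have $\phi_\varepsilon(a)=\max\{a,0\}+O(\eta)$ and $P_\varepsilon(R,b)=P_0(R,b)+O(\eta)$, uniformly on bounded sets.*

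*Proof.* (i) Put $g=\phi_\varepsilon(x-\mu)-x$. Then $-\varepsilon\nabla L(x+g)=\mu+g$, which says that $x+g=P_\varepsilon(R,b+(\mathrm{Id}-R)g)$. Apply (3).

(ii) If $a\le0$, then $0<\phi_\varepsilon(a)\le\eta$. If $a>0$, then $\eta\le\phi_\varepsilon(a)\le a+\eta$, so that
$$
\phi_\varepsilon(a)-a=-\varepsilon\ell'(\phi_\varepsilon(a))\in[-c\varepsilon,\eta].
$$
For the second assertion, apply (i) to $x=P_0(R,b)$, which satisfies $x=\max\{x-\mu,0\}$. □

We call $\ell$ *regularly varying with exponent* $\alpha\in[0,\infty)$ if
$$
\lim_{x\downarrow0}\ell'(wx)/\ell'(x)=w^{-\alpha}\qquad\text{for every }w>0.
$$
All the standard penalties listed in [1] have this property. The exponents of $x\log x$, $-x^q$ $(0<q<1)$, $-\log x$ and $x^{-q}$ $(q>0)$ are $0$, $1-q$, $1$ and $1+q$.

Let $\ell_\alpha$ be the l.s.c. convex function, infinite on $(-\infty,0)$, that equals $-x^{1-\alpha}/(1-\alpha)$ for $x>0$, or $-\log x$ if $\alpha=1$. For scalars $u,\mu\ge0$ with $u\mu=0$, define
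$$
f^{u,\mu}=\begin{cases}0&\text{if }u>0,\\ \text{the indicator function of }\{0\}&\text{if }\mu>0,\\ \ell_\alpha&\text{if }u=\mu=0.\end{cases}
$$

**Lemma 5 (Scalar limit).** *If $\ell$ is regularly varying with exponent $\alpha$ and $-\nu\in\partial f^{u,\mu}(v)$, then*
$$
\phi_\varepsilon\big(u-\mu+\eta(v-\nu)\big)=u+\eta v+o(\eta).
$$

*Proof.* Call the left side $x_\varepsilon$. It tends to $u$ by Lemma 4. If $u>0$, then $\mu=\nu=0$ and $x_\varepsilon-u-\eta v=-\varepsilon\ell'(x_\varepsilon)=O(\varepsilon)=o(\eta)$.

If $u=0$, then $x_\varepsilon/\eta$ is the root $w$ of
$$
w-\ell'(\eta w)/\ell'(\eta)=v-\nu-\mu/\eta .
$$
The left side is increasing in $w$ and converges pointwise on $(0,\infty)$ to $w-w^{-\alpha}$. If $\mu>0$, the right side tends to $-\infty$, so the root tends to $0=v$. If $\mu=0$, then $v-\nu\in v+\partial\ell_\alpha(v)$. Hence $w-w^{-\alpha}-(v-\nu)$ has the sign of $w-v$ for all $w>0$, and the root again tends to $v$. □

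### 3.2 A smooth rescaling for logarithmic and power penalties

Let $\ell=\ell_\alpha$ with $\alpha>0$ rational, so that $\eta=\varepsilon^{1/(1+\alpha)}$. Up to a constant factor in $\varepsilon$, this covers $-\log x$, and $x^{-q}$ and $-x^q$ with $q$ rational. Fix an integer $D\ge1$ such that $D\alpha$ and $D/\alpha$ are integers. For the logarithm take $D=1$.

Given $\Sigma\subseteq\{1,\dots,m\}$, $R$, $b$ and an unknown $v\in\mathbb R^m$, write $\nu=Rv+b$ and
$$
(x^i,w^i,\beta_i)=\begin{cases}(v^i,\nu^i,1/\alpha)&\text{if }i\in\Sigma,\\(\nu^i,v^i,\alpha)&\text{if }i\notin\Sigma.\end{cases}
$$
For $\theta\in[0,1]^m$ consider the system
$$
\Delta^i:=1+(\theta^i)^D(w^i-1)>0,\qquad x^i=(\theta^i)^{D\beta_i}(\Delta^i)^{-\beta_i},\qquad i=1,\dots,m. \tag{6}
$$

**Lemma 6 (Rescaled solution map).** *For $R\succ0$, system (6) has a unique solution $v=V_\Sigma(R,\theta,b)$. Moreover:*

(i) *$V_\Sigma$ is smooth in $(R,\theta,b)$, up to the boundary of $[0,1]^m$. If $R\succeq r\,\mathrm{Id}$, then $V_\Sigma(R,\theta,\cdot)$ satisfies (3).*

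(ii) *Let $u=P_0(R,b')$ and $\mu=Ru+b'$, with $u^i=0$ for $i\in\Sigma$ and $\mu^i=0$ for $i\notin\Sigma$. Then*
$$
P_\varepsilon(R,b'+\eta b)=u+\eta V_\Sigma(R,\theta,b),\qquad\text{where }\ \theta^i=\Big(\frac{\eta}{\eta+u^i+\mu^i}\Big)^{1/D}.
$$

(iii) *$V_\Sigma(R,0,\cdot)$ is linear, and $|V_\Sigma(R,\theta,0)|\asymp\sum_i(\theta^i)^{D\beta_i}$ uniformly for $\theta\in[0,1]^m$ and $R$ in a compact set of positive definite matrices.*

*Proof.* The $i$-th condition in (6) can be written $-\nu^i\in\partial f_i(v^i)$ for a proper l.s.c. convex function $f_i$.

- If $\theta^i>0$, put $\lambda_i=(\theta^i)^{-D}-1$. The condition is $x^i=(\lambda_i+w^i)^{-\beta_i}$ with $\lambda_i+w^i>0$. Take $f_i(a)=\ell_\alpha(a)+\lambda_ia$ for $i\in\Sigma$, and $f_i(a)=\ell_\alpha(\lambda_i+a)$ otherwise.
- If $\theta^i=0$, the condition is $x^i=0$. Take the indicator function of $\{0\}$ for $i\in\Sigma$, and $f_i=0$ otherwise.

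Thus (6) says that $v=P[f](R,b)$ with $f(v)=\sum_if_i(v^i)$. This gives existence, uniqueness and (3).

The equations in (6) are smooth on the open set where all $\Delta^i>0$, because the powers of $\theta^i$ are integers. An element $\delta v$ of the kernel of their Jacobian with respect to $v$ satisfies
$$
\delta x^i=-\beta_i(\theta^i)^{D\beta_i+D}(\Delta^i)^{-\beta_i-1}\,\delta w^i .
$$
Hence $\delta v^\top R\,\delta v=\sum_i\delta x^i\delta w^i\le0$, and $\delta v=0$. The implicit function theorem and uniqueness prove (i).

In (ii) we have $\lambda_i=(u^i+\mu^i)/\eta$. After division by $\eta$, the optimality condition $\mu^i+\eta\nu^i=\eta^{1+\alpha}(u^i+\eta v^i)^{-\alpha}$ is exactly $-\nu^i\in\partial f_i(v^i)$.

For $\theta=0$ the system is linear. For $b=0$ the linear map $v\mapsto x$ is invertible, since $x=0$ implies $v^\top Rv=\sum_ix^iw^i=0$. Thus $|v|\asymp|x|$. Along the solution, the $\Delta^i$ are positive and continuous on a compact set of parameters, so $x^i\asymp(\theta^i)^{D\beta_i}$. This proves (iii). □

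## 4 Main results

The first theorem contains the conclusions of [1, Theorem 13]. It removes the strict complementarity assumption and the condition on $\ell''$ imposed there, and it adds matching lower bounds.

**Theorem 7 (Two-sided error estimates).** *Let $\ell$ be any penalty.*

(i) *For every $\varepsilon>0$ and $s\in[1,\infty]$,*
$$
\|u_\varepsilon-u_0-d_\varepsilon\|_\infty+\|p_\varepsilon-p_0\|_{1,\infty}\le c\|d_\varepsilon\|_1,
$$
$$
c^{-1}\|d_\varepsilon\|_s\le\|u_\varepsilon-u_0\|_s\le c\|d_\varepsilon\|_s,\qquad\|y_\varepsilon-y_0\|_{1,s}\le c\|d_\varepsilon\|_s .
$$
*The constant depends only on $T$, $r$ and bounds for $A,B,C,M$.*

(ii) *As $\varepsilon\downarrow0$, we have $\|u_\varepsilon-u_0\|_\infty=O(\eta)$ and $0\le J_0(u_\varepsilon)-J_0(u_0)=O(\|d_\varepsilon\|_1)$.*

(iii) *If $R$ and $B$ are Lipschitz and $\varphi\in L^s$ with $1\le s<\infty$, then $u_\varepsilon\to u_0$ in $W^{1,s}$.*

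*Proof.* (i) Apply Lemma 1 to
$$
G(t,b)=P_\varepsilon(R_t,\bar b(t)+b)-u_0(t), \tag{7}
$$
with $v=u_\varepsilon-u_0$ and $v'=0$. By (5), $g=d_\varepsilon$. The estimates for $y_\varepsilon$ and $p_\varepsilon$ follow from (2).

(ii) Use (i), Lemma 4(ii), and the identity
$$
J_0(u_0+e)-J_0(u_0)=\langle\mu_0,e\rangle+\tfrac12\langle(R+K)e,e\rangle . \tag{8}
$$

(iii) Put $g=1+|\varphi|$. By (1), (4) and (5), for small $\varepsilon\ge0$ the functions $u_\varepsilon$ and $\mu_\varepsilon$ are absolutely continuous, and
$$
\zeta_\varepsilon=\dot u_\varepsilon/g,\qquad \chi_\varepsilon=\dot\mu_\varepsilon/g
$$
are uniformly bounded. Since $(u_\varepsilon,\mu_\varepsilon)\to(u_0,\mu_0)$ uniformly, testing against the functions $g\mathbf 1_{[0,t]}$ shows that $(\zeta_\varepsilon,\chi_\varepsilon)\to(\zeta_0,\chi_0)$ weakly-$*$ in $L^\infty$.

We have $\mu_\varepsilon=-\varepsilon\nabla L(u_\varepsilon)$ with $\nabla L$ monotone, so $\zeta_\varepsilon^\top\chi_\varepsilon\le0$ a.e. Also $\zeta_0^\top\chi_0=0$ a.e., because at each time one of the nonnegative functions $u_0^i,\mu_0^i$ attains its minimum $0$. Finally, differentiating $\mu_\varepsilon=Ru_\varepsilon+B^\top p_\varepsilon$ and using (i) and (ii) gives $\chi_\varepsilon-\chi_0=R(\zeta_\varepsilon-\zeta_0)+o(1)$ uniformly. Therefore
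$$
r\|\zeta_\varepsilon-\zeta_0\|_2^2\le\langle\zeta_\varepsilon-\zeta_0,\chi_\varepsilon-\chi_0\rangle+o(1)\le-\langle\zeta_\varepsilon,\chi_0\rangle-\langle\zeta_0,\chi_\varepsilon\rangle+o(1)\to0 .
$$
So $\dot u_\varepsilon\to\dot u_0$ in measure. As $|\dot u_\varepsilon|\le cg\in L^s$, the convergence holds in $L^s$. □

From now on put $v_\varepsilon=(u_\varepsilon-u_0)/\eta$ for $\varepsilon>0$. For a regularly varying penalty, consider the *tangent problem*
$$
\min_{v\in L^2}\ \tfrac12\langle(R+K)v,v\rangle+\sum_i\int_{\{\gamma^i=0\}}\ell_\alpha(v^i)\,dt\qquad\text{subject to }v^i=0\text{ a.e. on }\{\mu_0^i>0\}. \tag{$\mathcal{TP}$}
$$
By (2), this is a control problem for the homogeneous state equation. It contains no small parameter.

**Theorem 8 (Principal term).** *Let $\ell$ be regularly varying. Then $(\mathcal{TP})$ has a unique solution $v_0$, which is bounded. For every $s\in[1,\infty)$,*
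$$
u_\varepsilon=u_0+\eta v_0+o(\eta)\ \text{ in }L^s,\qquad(y_\varepsilon,p_\varepsilon)=(y_0,p_0)+\eta Sv_0+o(\eta)\ \text{ in }W^{1,s}.
$$
*Moreover, $v_0=0$ if and only if strict complementarity holds almost everywhere.*

*Proof.* The constraint and the penalty in $(\mathcal{TP})$ are represented by the integrand $\sum_if^{u_0^i(t),\mu_0^i(t)}(v^i)$. The problem is strongly convex, proper and l.s.c. With $\nu_0=(R+K)v_0$, its solution is characterized by
$$
-\nu_0^i\in\partial f^{u_0^i,\mu_0^i}(v_0^i)\quad\text{a.e.},\qquad i=1,\dots,m. \tag{9}
$$
Since $Kv_0$ is bounded, so is $v_0$, by (4). Since $0\notin\partial\ell_\alpha(0)$, the zero function satisfies (9) exactly when all the sets $\{\gamma^i=0\}$ are null.

Put $\hat u=u_0+\eta v_0$ and $\hat\mu=\mu_0+\eta\nu_0$, so that $\hat\mu=R\hat u+\bar b+\eta Kv_0$. For $G$ as in (7), Lemma 4(i) gives
$$
|\eta v_0-G(\cdot,\eta Kv_0)|\le c\,|\phi_\varepsilon(\hat u-\hat\mu)-\hat u| .
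$$
The right side is $O(\eta)$ uniformly by Lemma 4(ii), and $o(\eta)$ a.e. by Lemma 5. It is thus $o(\eta)$ in $L^s$. Apply Lemma 1 with $v=u_\varepsilon-u_0$ and $v'=\eta v_0$, and then (2). □

We now turn to higher orders. Assume that the problem has finite type and that $\ell=\ell_\alpha$ with $\alpha>0$ rational. Put
$$
h=\eta^{1/(\kappa D)},\qquad\theta_\varepsilon^i(t)=\Big(\frac\eta{\eta+\gamma^i(t)}\Big)^{1/D}.
$$
On each arc, let $\theta_0^i=1$ if $k_i=\infty$ and $\theta_0^i=0$ otherwise. Lemma 6, together with (5) and (9), gives
$$
v_\varepsilon=V_\Sigma(R,\theta_\varepsilon,Kv_\varepsilon)\quad\text{on each arc, for all }\varepsilon\ge0. \tag{10}
$$

Layers of several widths may be present at one junction. To describe them, parametrize an arc of length $\delta$ by $t=t_I\pm\delta\xi^D$ with $0\le\xi\le1$. For $h<1$, divide it into the *zones*
$$
Z_j=\{h^{j+1}\le\xi\le h^j\}\quad(0\le j<\kappa),\qquad Z_\kappa=\{0\le\xi\le h^\kappa\}.
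$$
On $Z_j$ put $\sigma=\xi/h^j$ and
$$
X=\begin{cases}(h,\ h\log h,\ \sigma,\ h/\sigma,\ h\log\sigma)&\text{if }j<\kappa,\\(h,\ h\log h,\ \sigma,\ 0,\ 0)&\text{if }j=\kappa.\end{cases}
$$
In both cases $X\in[-1,1]^5$.

**Definition 9.** A family $f_h(t)$, defined for small $h>0$, is *expandable* if for every arc, every zone and every $N$ there is a smooth function $F$ on $\mathbb R^5$, independent of $h$, such that $f_h(t)=F(X)+O(h^N)$ uniformly on the zone.

Expandable families are bounded for small $h$. The following rules are proved in the Appendix.

**Lemma 10 (Expansion lemma).**

(i) *Let $f_h$ be expandable with values in a compact box $Q$, and let $\Psi$ be smooth on $I\times Q$ for each arc $I$. Then $\Psi(t,f_h(t))$ is expandable. In particular, sums and products of expandable families are expandable.*

(ii) *The family $\theta_\varepsilon$ is expandable, and $\|\theta_\varepsilon-\theta_0\|_1=O(h|\log h|)$.*

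(iii) *If $f_h$ is measurable and expandable, then so are $t\mapsto\int_0^tf_h$ and the constant function $\int_0^Tf_h$.*

(iv) *If $f_h$ is expandable, then on each arc $I$ there are coefficients $c_{jl}(t)$ such that, for every $N$ and every $t\in I$,*
$$
f_h(t)=\sum_{0\le l\le j<N}c_{jl}(t)\,h^j(\log h)^l+O(|h\log h|^N).
$$
*The remainder is uniform on compact subsets of $I\setminus\{t_I\}$.*

**Theorem 11 (Complete asymptotic expansions).** *Assume that the data are piecewise analytic or, more generally, that $(\mathcal{CP}_0)$ has finite type. Let $\ell=\ell_\alpha$ with $\alpha>0$ rational, and put*
$$
\eta=\varepsilon^{1/(1+\alpha)},\qquad h=\eta^{1/(\kappa D)}.
$$
*Then $\eta^{-1}(u_\varepsilon-u_0,\,y_\varepsilon-y_0,\,p_\varepsilon-p_0)$ is expandable. In particular, for every $N$, every arc $I$ and every $t\in I$,*
$$
(u_\varepsilon,y_\varepsilon,p_\varepsilon)(t)=(u_0,y_0,p_0)(t)+\eta\sum_{0\le l\le j<N}c_{jl}(t)\,h^j(\log h)^l+O\big(\eta|h\log h|^N\big). \tag{11}
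$$
*The remainder is uniform on compact subsets of $I\setminus\{t_I\}$. The cost $J_0(u_\varepsilon)$ has an expansion of the same form.*

*Proof.* Put $Y_\varepsilon=Sv_\varepsilon$ for $\varepsilon\ge0$, and $\omega=h|\log h|$.

*Step 1: the first approximation.* By (10), on each arc $Y_0$ solves a differential equation with smooth right side. It is therefore smooth on each arc, and expandable by Lemma 10(i).

Apply Lemma 1 with $G=V_\Sigma(R,\theta_\varepsilon,\cdot)$, $v=v_\varepsilon$ and $v'=v_0$. By (10),
$$
g=V_\Sigma(R,\theta_\varepsilon,Kv_0)-V_\Sigma(R,\theta_0,Kv_0).
$$
Lemma 6(i) and Lemma 10(ii) give $\|g\|_1=O(\omega)$. By (2),
$$
\|Y_\varepsilon-Y_0\|_\infty=O(\omega). \tag{12}
$$

*Step 2: a linear problem independent of $\varepsilon$.* Let
$$
E_t=\partial_bV_\Sigma\big(R_t,\theta_0,(Kv_0)(t)\big).
$$
This matrix is smooth on each arc. Passing to difference quotients in (3) shows that the map $b\mapsto E_tb$ satisfies (3). For $f\in L^\infty$, consider
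$$
\dot z=Az+B(EB^\top\pi+f),\qquad-\dot\pi=A^\top\pi+Cz,\qquad z(0)=0,\quad\pi(T)=Mz(T). \tag{13}
$$
If $f=0$, then $v=EB^\top\pi$ satisfies $v=EKv$. Lemma 1 gives $v=0$, and hence $(z,\pi)=0$. It follows that the linear boundary value problem (13) has a unique solution $(z,\pi)=\Gamma f$ for every $f$.

Let $U$ be a fundamental matrix of the homogeneous differential system. By variation of constants, there is a constant matrix $Q_0$ such that
$$
\Gamma f(t)=\int_0^T\mathcal G(t,t')f(t')\,dt',\qquad\mathcal G(t,t')=U(t)\big(\mathbf 1_{\{t'<t\}}\mathrm{Id}+Q_0\big)U(t')^{-1}\begin{pmatrix}B_{t'}\\0\end{pmatrix}. \tag{14}
$$
Hence $\|\Gamma f\|_\infty\le c\|f\|_1$. The matrices $U$, $U^{-1}$ and $B$ are smooth on each arc. By Lemma 10(i) and (iii), $\Gamma$ maps expandable families to expandable families.

*Step 3: iteration.* For $Y=(z,\pi)$ define
$$
\mathcal N_\varepsilon(t,Y)=V_\Sigma(R_t,\theta_\varepsilon(t),B_t^\top\pi)-E_tB_t^\top\pi .
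$$
Equation (10) gives $Y_\varepsilon=\Gamma\mathcal N_\varepsilon(\cdot,Y_\varepsilon)$. Set
$$
Y^{(0)}=Y_0,\qquad Y^{(j+1)}=\Gamma\mathcal N_\varepsilon(\cdot,Y^{(j)}). \tag{15}
$$
Every $Y^{(j)}$ is expandable, by Lemma 10 and Step 2. We claim that
$$
\|Y^{(j)}-Y_\varepsilon\|_\infty=O(\omega^{j+1}). \tag{16}
$$
For $j=0$ this is (12). By the smoothness of $V_\Sigma$ and the choice of $E$, for $Y$ in a bounded set we have
$$
|\partial_Y\mathcal N_\varepsilon(t,Y)|\le c\big(|\theta_\varepsilon(t)-\theta_0(t)|+|Y-Y_0(t)|\big).
$$
If (16) holds for $j$, the segment joining $Y^{(j)}(t)$ and $Y_\varepsilon(t)$ lies within $O(\omega)$ of $Y_0(t)$. Consequently
$$
\|Y^{(j+1)}-Y_\varepsilon\|_\infty\le c\big(\|\theta_\varepsilon-\theta_0\|_1+\omega\big)\|Y^{(j)}-Y_\varepsilon\|_\infty=O(\omega^{j+2}),
$$
which proves the claim.

Since $\omega^{N+1}=O(h^N)$, estimate (16) shows that $Y_\varepsilon$ is expandable. So is $v_\varepsilon$, by (10) and Lemma 10(i). By (8) and Lemma 10(iii), so is $\eta^{-1}(J_0(u_\varepsilon)-J_0(u_0))$. Lemma 10(iv) concludes the proof. □

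**Remark.** The proof is constructive: each step of (15) solves the same linear problem (13) with a new right side. We do not claim that the series converges. The entropy penalty and irrational powers are covered by Theorems 7 and 8, but not by Theorem 11.

## 5 Examples

In this section $\ell(x)=-\log x$. Thus $\eta=\sqrt\varepsilon$, $D=1$, and $\phi_\varepsilon(a)=\eta\,\phi_1(a/\eta)$ with $\phi_1(a)=\frac12(a+\sqrt{a^2+4})$.

### 5.1 Decoupled case: a scalar family

Take $m=n=T=1$, $A=C=\psi=0$ and $B=R=M=1$. Given a smooth $g\ge0$, let $\varphi=-\dot g$ and $x_0=g(1)$. The adjoint state of a control $u$ is $g+\int_0^1u$, so $u_0=0$ and $\mu_0=g$. The number $b=(y_\varepsilon(1)-y_0(1))/\eta>0$ satisfies
$$
u_\varepsilon(t)=\eta\,\phi_1(-g(t)/\eta-b),\qquad b=\int_0^1\phi_1(-g(t)/\eta-b)\,dt .
$$
If $g=0$, then $u_\varepsilon=\sqrt{\varepsilon/2}$. In the three cases below, $b\to0$ by Theorem 8.

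*Arbitrarily high powers of the logarithm occur.* Let $g(t)=t$, so that $h=\eta$. A primitive of $a\mapsto w=\phi_1(-a)$ is $-\log w-w^2/2$, and
$$
\phi_1(-b-1/h)=\frac{2h}{1+hb+\sqrt{(1+hb)^2+4h^2}} .
$$
Hence $b=-h\log h+hF(h,b)$, with $F$ smooth near the origin. It follows that $u_\varepsilon(0)/h-\phi_1(h\log h)$ is $h$ times an expandable family. The coefficient of $h^j(\log h)^j$ in $u_\varepsilon(0)/h$ is therefore $\phi_1^{(j)}(0)/j!$, which is nonzero for every even $j$.

*The root $h=\varepsilon^{1/(2\kappa)}$ is needed.* Let $g(t)=t^k$ with $k\ge2$, so that $\kappa=k$. The substitution $t=ha$ and dominated convergence give
$$
b/h\to\int_0^\infty\phi_1(-a^k)\,da\in(0,\infty).
$$

*Smooth data are not enough.* Let $g(t)=e^{-1/t}$. By Theorem 7,
$$
b=\|u_\varepsilon\|_1/\eta\asymp\int_0^1\frac{\eta}{\eta+g(t)}\,dt .
$$
The integrand lies in $[0,1]$. It is at least $1/2$ for $t\le1/|\log\eta|$, and at most $\sqrt\eta$ for $t\ge2/|\log\eta|$. Thus $b\asymp1/|\log\varepsilon|$, which rules out an expansion of the form (11).

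### 5.2 Coupled case: exact rates and leading coefficients

We return to the general problem. Put
$$
\rho_1(\varepsilon)=\varepsilon|\log\varepsilon|,\qquad\rho_k(\varepsilon)=\varepsilon^{(k+1)/(2k)}\quad(2\le k<\infty).
$$
For a problem of finite type with $1\le k<\infty$, attach to each arc $I$ the vector
$$
\chi_I=\begin{cases}\displaystyle\sum_{i:\,k_i=1}\frac{\partial_{\theta^i}V_\Sigma(R_{t_I},0,0)}{2a_i(t_I)}&\text{if }k=1,\\[3ex] \displaystyle\int_0^\infty V_\Sigma(R_{t_I},\Theta(\zeta),0)\,d\zeta&\text{if }k\ge2.\end{cases}
$$
Here $\Theta^i(\zeta)=1/(1+a_i(t_I)\zeta^k)$ if $k_i=k$, and $\Theta^i=0$ otherwise. By (6), $\partial_{\theta^i}V_\Sigma(R,0,0)$ is the vector $v$ with $v^j=\delta_{ij}$ for $j\in\Sigma$ and $(Rv)^j=\delta_{ij}$ for $j\notin\Sigma$.

**Theorem 12.** *Let $\ell(x)=-\log x$, $s\in[1,\infty]$ and $\varepsilon\downarrow0$.*

(i) *Under the standing assumptions alone,*
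$$
\|u_\varepsilon-u_0\|_s\asymp\Big\|\frac{\varepsilon}{\sqrt\varepsilon+\min_i\gamma^i}\Big\|_s,
$$
$$
J_0(u_\varepsilon)-J_0(u_0)=\varepsilon\sum_{i=1}^m\Big(\operatorname{meas}\{\mu_0^i>0\}+\tfrac12\operatorname{meas}\{\gamma^i=0\}\Big)+o(\varepsilon).
$$

(ii) *If the problem has finite type then, with the convention $1/\infty=0$,*
$$
\|u_\varepsilon-u_0\|_s\asymp\begin{cases}\varepsilon&\text{if }k=0,\\ \varepsilon|\log\varepsilon|&\text{if }k=s=1,\\ \varepsilon^{\frac12+\frac1{2ks}}&\text{otherwise.}\end{cases}
$$

(iii) *If the problem has finite type and $1\le k<\infty$, then at every $t$ that is not a marked point,*
$$
(y_\varepsilon,p_\varepsilon)(t)=(y_0,p_0)(t)+\rho_k(\varepsilon)\sum_I\mathcal G(t,t_I)\chi_I+o(\rho_k(\varepsilon)).
$$
*Here $\mathcal G(t,t_I)$ is the limit of the kernel (14) from within $I$.*

*Proof.* (i) Apply Lemma 6(ii) and (iii) with $\Sigma=\{i:u_0^i(t)=0\}$. They give $|d_\varepsilon(t)|\asymp\sum_i\varepsilon/(\sqrt\varepsilon+\gamma^i(t))$, uniformly in $t$. The first assertion follows from Theorem 7.

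Let $\nu_\varepsilon=(R+K)v_\varepsilon=(\mu_\varepsilon-\mu_0)/\eta$. By (8),
$$
\frac{J_0(u_\varepsilon)-J_0(u_0)}\varepsilon=\sum_i\int_0^T\Big(\frac{\mu_0^iu_\varepsilon^i}\varepsilon+\frac12v_\varepsilon^i\nu_\varepsilon^i\Big)dt .
$$
The relation $u_\varepsilon^i\mu_\varepsilon^i=\varepsilon$ gives $\mu_0^iu_\varepsilon^i+u_0^i\mu_\varepsilon^i=\varepsilon(1-v_\varepsilon^i\nu_\varepsilon^i)$, and both terms on the left are nonnegative. By Theorem 7(ii), the quotient $\mu_0^iu_\varepsilon^i/\varepsilon=\mu_0^i/\mu_\varepsilon^i$ is therefore uniformly bounded. It tends a.e. to $\mathbf 1_{\{\mu_0^i>0\}}$. By Theorem 8 and (9), $v_\varepsilon^i\nu_\varepsilon^i$ tends in $L^1$ to $v_0^i\nu_0^i=\mathbf 1_{\{\gamma^i=0\}}$. This proves the second assertion.

(ii) The cases $k=0$, $k=\infty$ and $s=\infty$ are immediate from (i). In the remaining cases, $\min_i\gamma^i\ge c^{-1}|t-t_I|^k$ on every arc, and $\min_i\gamma^i\le c|t-t_I|^k$ on at least one arc. It remains to note that $\int_0^1(\eta/(\eta+t^k))^s\,dt$ has order $\eta|\log\eta|$ if $ks=1$, and order $\eta^{1/k}$ if $ks>1$.

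(iii) Here $\theta_0=0$, $v_0=0$ and $V_\Sigma(R,0,b)=Eb$. By smoothness,
$$
V_\Sigma(R,\theta,b)-V_\Sigma(R,0,b)=V_\Sigma(R,\theta,0)+O(|\theta|\,|b|).
$$
We have $\eta\|\theta_\varepsilon\|_1=O(\rho_k)$ and $\|Y_\varepsilon\|_\infty\to0$. The equation $Y_\varepsilon=\Gamma\mathcal N_\varepsilon(\cdot,Y_\varepsilon)$ thus yields $\eta Y_\varepsilon=\Gamma d_\varepsilon+o(\rho_k)$.

On each arc, $d_\varepsilon/\rho_k$ is bounded in $L^1$ and tends to zero uniformly away from $t_I$. By (14), it suffices to prove that $\rho_k^{-1}\int_Id_\varepsilon\to\chi_I$.

If $k=1$, write
$$
d_\varepsilon/\eta=\sum_i\theta_\varepsilon^i\,\partial_{\theta^i}V_\Sigma(R_{t_I},0,0)+O\big(|\theta_\varepsilon|^2+|\theta_\varepsilon|\,|t-t_I|\big).
$$
The remainder has integral $O(\eta)$. The integral $\int_I\theta_\varepsilon^i$ equals $\eta|\log\eta|/a_i(t_I)+O(\eta)$ if $k_i=1$, and is $O(\eta)$ if $k_i=0$. Since $\eta^2|\log\eta|=\rho_1/2$, the limit is $\chi_I$.

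If $k\ge2$, substitute $|t-t_I|=\eta^{1/k}\zeta$. Then $\theta_\varepsilon\to\Theta(\zeta)$ for each $\zeta>0$, and $|d_\varepsilon|/\eta\le c/(1+\zeta^k)$. Since $\eta^{1+1/k}=\rho_k$, dominated convergence gives the limit $\chi_I$. □

**Remark.** For piecewise analytic data, the $L^1$ bound $O(\varepsilon|\log\varepsilon|)$ of [1, Theorems 17 and 19] thus holds if and only if $k\le1$, however many constraints switch at the same time. The error in $J_0$ never carries a logarithmic factor at leading order. The upper bound $mT\varepsilon$ for it is the classical duality gap estimate, and (i) gives the exact coefficient.

## 6 Appendix: Proof of the expansion lemma

(i) On $Z_j$, the time $t=t_I\pm\delta(h^j\sigma)^D$ is a polynomial in $X$. Extend $\Psi$ from $I\times Q$ to a smooth function with compact support. The extension is Lipschitz, so $f_h=F(X)+O(h^N)$ implies $\Psi(t,f_h)=\Psi(t,F(X))+O(h^N)$.

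(ii) If $k_i=\infty$, then $\theta_\varepsilon^i=\theta_0^i=1$. Otherwise $\gamma^i=a\,\xi^{Dk_i}$, where $a=\delta^{k_i}a_i(t)$ is smooth and positive, and
$$
\theta_\varepsilon^i=h^\kappa\big(h^{\kappa D}+a\,\xi^{Dk_i}\big)^{-1/D}.
$$
For $k_i=0$ this is smooth in $(h,t)$ and is $O(h)$. For $k_i\ge1$, the number $q=\kappa/k_i$ is an integer between $1$ and $\kappa$. On $Z_j$ we have
$$
\theta_\varepsilon^i=\begin{cases}\big(1+a\,(h^{j-q}\sigma)^{Dk_i}\big)^{-1/D}&\text{if }j\ge q,\\[1ex] \zeta^{k_i}\big(\zeta^{Dk_i}+a\big)^{-1/D},\quad\zeta=h^{q-j-1}(h/\sigma),&\text{if }j<q.\end{cases}
$$
The quantities $h^{j-q}\sigma$ in the first case and $\zeta$ in the second are polynomials in $X$ with values in $[0,1]$. As in (i), both expressions are therefore smooth functions of $X$.

For every finite $k_i$, these formulas also give $\theta_\varepsilon^i\le c\min\{1,h/\xi\}$. Since $|dt/d\xi|$ is bounded, integration proves the $L^1$ estimate.

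(iii) On a given zone, call a function *regular* if for every $N$ it has the form $F(X)+O(h^N)$ with $F$ smooth. Let $\sigma_0=h$ if $j<\kappa$, and $\sigma_0=0$ if $j=\kappa$. At the endpoints $\sigma=\sigma_0$ and $\sigma=1$, the vector $X$ is a polynomial in $(h,h\log h)$. The endpoint values of a regular function are therefore regular on every zone of every arc.

Both $\int_0^tf_h$ and $\int_0^Tf_h$ are finite signed sums of integrals over complete zones and at most one partial zone. Moreover, $dt/d\sigma$ is a polynomial in $X$. It thus suffices to prove that $\int_{\sigma_0}^\sigma F(X)\,d\sigma'$ is regular for each smooth $F$. This is clear on $Z_\kappa$.

On the other zones, put $\tau=h/\sigma$ and $\lambda=h\log\sigma$. The variables $h$, $h\log h$ and $\lambda$ are all $O(h|\log h|)$. Taylor's formula in these three variables reduces the problem to integrands $F(\sigma,\tau)\lambda^l$, with $F$ smooth and $l\ge0$ an integer. Define
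$$
\mathcal I_l[F]=\int_h^\sigma F(\sigma',h/\sigma')\,(h\log\sigma')^l\,\frac{d\sigma'}{\sigma'} .
$$
We must show that $\mathcal I_l[\sigma F]$ is regular.

For any smooth $F$, the functions
$$
g(\sigma,\tau)=\int_0^\sigma\frac{F(a,0)-F(0,0)}a\,da-\int_0^\tau\frac{F(0,a)-F(0,0)}a\,da,
$$
$$
F_1(\sigma,\tau)=\int_0^1\!\!\int_0^1(\partial_1\partial_2F)(a\sigma,a'\tau)\,da\,da'
$$
are smooth, and
$$
F=F(0,0)+(\sigma\partial_\sigma-\tau\partial_\tau)g+\sigma\tau F_1 .
$$
Along the curve $\sigma\tau=h$, the operator $\sigma\partial_\sigma-\tau\partial_\tau$ is $\sigma\,d/d\sigma$, and $d\lambda=h\,d\sigma/\sigma$. Integration by parts gives
$$
\mathcal I_l[F]=\frac{F(0,0)}{(l+1)h}\big[\lambda^{l+1}\big]_h^\sigma+\big[g\lambda^l\big]_h^\sigma-l\,h\,\mathcal I_{l-1}[g]+h\,\mathcal I_l[F_1], \tag{17}
$$
where the third term is absent if $l=0$. Both brackets are smooth functions of $X$.

We show by induction on $N$ that, for all $l$ and $F$, the function $h\,\mathcal I_l[F]$ is a smooth function of $X$ up to $O(h^N)$. For $N=0$ this holds because $h\,\mathcal I_l[F]=O(h|\log h|)$. Multiplying (17) by $h$ gives the step from $N$ to $N+1$. Hence every $h\,\mathcal I_l[F]$ is regular.

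Finally, apply (17) to $\sigma F$. This function vanishes at the origin, so the first term disappears and the other three are regular.

(iv) Let $\xi\ge\xi_1>0$ and $h<\xi_1$. The point then lies in $Z_0$, where
$$
X=(h,\ h\log h,\ \xi,\ h/\xi,\ h\log\xi)
$$
is a smooth function of $(h,h\log h,\xi)$. At $\xi=0$ we have $X=(h,h\log h,0,0,0)$. In both cases, Taylor's formula in the two variables $h$ and $h\log h$ gives the expansion, uniformly for $\xi\ge\xi_1$. The functions $h^j(\log h)^l$ form an asymptotic scale, so the coefficients do not depend on $N$. □
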